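\documentclass[pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Quantum channel merging in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In quantum channel merging, the receiver of a channel hands his share of the output to the environment, whatever the input is, while gaining as much entanglement as possible. Gour and Wilde proved that the optimal rate for a finite-dimensional channel $\N$ is its entropy $H(\N)$. We study the task for channels between arbitrary separable Hilbert spaces, using finitely many ebits and measurements that may have continuous outcomes. With no constraint on the input, we prove that the optimal rate at exponentially small error is $H_+(\N)$, the limit of the R\'enyi entropies of the channel as the order decreases to one. Whenever $H_+(\N)>-\infty$, this is also the capacity at every fixed error. It equals $H(\N)$ if the output is finite-dimensional, but it can be strictly smaller, even for a classical channel. For every finite-mode bosonic Gaussian channel the capacity is $H(\N)$, and when this is finite we find the second-order term, again without an energy constraint. Finally, for a Gibbs observable with a ground state of finite output entropy, we determine the capacity at every fixed error under peak and mean energy constraints. This gives operational meanings to the energy-constrained and unconstrained channel entropies of Gour and Wilde.
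\end{abstract}
\maketitle

\section{Introduction}

The conditional entropy of a quantum state can be negative, and state merging explains what its sign means \cite{HOW}. If Bob and Eve share many copies of a state purified by a reference $R$, then Bob can pass his systems to Eve by classical communication, with a net gain of $H(B|R)$ ebits per copy.

Gour and Wilde \cite{GW} found the counterpart for channels. Let $V:A\to B\otimes E$ be an isometry, and let
\[
\N(\rho)=\Tr_E V\rho V^\dagger,\qquad \N^c(\rho)=\Tr_B V\rho V^\dagger .
\]
In channel merging, one protocol has to merge the output of $V^{\otimes n}$ for every input. Their theorem says that, in finite dimension, the optimal gain per use is the entropy of the channel,
\begin{equation}\label{eq:H}
H(\N)=\inf_\tau f(\tau),\qquad f(\tau)\equiv H(\N^c(\tau))-H(\tau).
\end{equation}
In this paper all Hilbert spaces are separable and logarithms are to base two. As in \cite{Hol}, the infimum in \eqref{eq:H} runs over states of finite entropy.

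Entropies of bosonic channels are also computed in \cite{GW}, but the merging theorem does not reach them. Its direct part uses post-selection \cite{CKR}, at a cost of order $|A|^2\log n$ ebits, and its converse contains a term proportional to $\log|A|$. Truncating the input space does not repair this, because the protocol is fixed before the input is chosen. In fact, we will see that the merging capacity can differ from \eqref{eq:H}. The following quantity takes its place.

\begin{definition}[Limiting R\'enyi entropy of a channel]
For $\alpha>1$, let $H_\alpha(\rho)=\frac1{1-\alpha}\log\Tr\rho^\alpha$, and set
\[
H_\alpha(\N)\equiv\inf_\tau\,[H_\alpha(\N^c(\tau))-H_\alpha(\tau)],
\qquad H_+(\N)\equiv\sup_{\alpha>1}H_\alpha(\N),
\]
where the infimum runs over states of finite rank.
\end{definition}

In finite dimension, $H_\alpha(\N)$ is the R\'enyi channel entropy of \cite{GW}. Indeed, that entropy is $\frac{\alpha}{1-\alpha}$ times the logarithm of the completely bounded $1\to\alpha$ norm of $\N$, which is the $\alpha\to\alpha$ norm of $\N^c$ on positive operators \cite{DJKR}.

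Our main result (Theorem~\ref{thm:main}) is that, for every channel, $H_+(\N)$ is the supremum of the merging rates attainable with exponentially small error. If $H_+(\N)>-\infty$, the error tends to one at every larger rate. The error bound in the direct part involves no dimension and holds uniformly over all inputs.

The paper proceeds as follows. Section~\ref{sec:spec} relates the R\'enyi entropies to a random variable attached to each input. Section~\ref{sec:merge} defines the task and states the capacity theorems, without and with energy constraints. Section~\ref{sec:ex} gives a channel whose capacity is below its entropy, and then treats bosonic Gaussian channels. Section~\ref{sec:concl} says what remains open. The coding theorems are proved in the appendices.

\textit{Note on related work}---For a known finite-dimensional state, the error exponent and the strong converse exponent of merging are studied in \cite{BCY,BCRT}. A strong converse for finite-dimensional channel merging already follows from the one for states. Universal state merging is treated in \cite{Dat,Univ}, and the time reverse of channel merging is the feedback simulation of \cite{BDHSW}. In infinite dimension, the closest work known to us is that of Yamasaki \cite{Yam}, who proves decoupling theorems and achievable rates for merging i.i.d.\ states. The problem here is to handle all inputs at once, including inputs entangled across channel uses.

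Several of our tools come from earlier work. The decoder is built with the truncation argument of Haagerup and Musat for the noncommutative Khintchine inequality \cite{HM}. Stinespring isometries are split into a controlled part and a small remainder in \cite{Gour26,BC}, and our splitting follows Pisier's interpolation between row and column norms \cite{Pis}. Berta and Cheng \cite{BC} also use a tail estimate similar to our converse bound, in their second-order analysis of finite-dimensional coding and simulation. Superposing an input with the vacuum to exploit a mean energy constraint is an idea from \cite{WW}.

\section{Information spectrum of a quantum channel}\label{sec:spec}

Let $\tau=\sum_yp_y|a_y\rangle\langle a_y|$ be a state on $A$ and let $\sigma=\N^c(\tau)=\sum_xq_x|e_x\rangle\langle e_x|$. These are spectral decompositions with $p_y,q_x>0$. Fix an orthonormal basis $\{|b\rangle\}$ of $B$. For a bounded $W:A\to B\otimes E$, write
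\[
W=\sum_b|b\rangle\otimes W_b,\qquad W_{bxy}=\langle e_x|W_b|a_y\rangle .
\]
The probability distribution $\Pr(x,y)=p_y\sum_b|V_{bxy}|^2$ has marginals $q$ and $p$. It is of the type introduced by Nussbaum and Szko\l a \cite{NS}. Define the random variable
\[
Z_\tau\equiv\log(p_y/q_x).
\]
If $H(\tau)$ and $H(\sigma)$ are finite, then $Z_\tau$ is integrable with mean $f(\tau)$. For a product input to $\N^{\otimes n}$, the variable is a sum of independent single-use variables.

\subsection{Relation to the R\'enyi entropy}

\begin{proposition}\label{prop:mom}
Let $\alpha=1+s>1$. With suprema over states of finite rank,
\begin{equation}\label{eq:mom}
\sup_\tau\E\,2^{-sZ_\tau}\ge2^{-sH_\alpha(\N)},\qquad
\sup_\tau\E\,2^{-(s/\alpha)Z_\tau}\le2^{-(s/\alpha)H_\alpha(\N)}.
\end{equation}
If $|B|<\infty$, then $\E\,2^{\pm Z_\tau}\le|B|$ for all such states.
\end{proposition}

\begin{proof}
By homogeneity, $2^{-sH_\alpha(\N)}=\sup_\tau\Tr[\N^c(\tau^{1/\alpha})^\alpha]$. Let $\psi_{RA}$ purify $\tau$, with $\tau_R$ invertible. Put $\varphi=V\psi$ and $\omega=\varphi_{RB}$. Functions of $\omega$ and of $\sigma$ act identically on $\varphi$, so
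\[
\E\,2^{-uZ_\tau}=\Tr[\omega^{1+u}\tau_R^{-u}]=\Tr[\sigma^u\N^c(\tau^{1-u})],
\]
with powers taken on supports.

For $u=s$, the Araki--Lieb--Thirring inequality \cite{Ara} bounds the middle expression from below by $\Tr(\tau_R^{-s/2\alpha}\omega\tau_R^{-s/2\alpha})^\alpha$. The operator in parentheses is the $RB$ marginal of the vector $\tau_R^{-s/2\alpha}\varphi$, whose $E$ marginal is $\N^c(\tau^{1/\alpha})$. This proves the first inequality. For $u=s/\alpha$, H\"older's inequality bounds the last expression by $\|\N^c(\tau^{1/\alpha})\|_\alpha$, which proves the second. The final claim is the case $u=\pm1$, where we use $\omega\le|B|\,\tau_R\otimes I_B$ and $\omega^0\le I$.
\end{proof}

The next proposition shows that $H_+(\N)$ is governed by limits in law of the variables $Z_\tau$. Such a limit need not come from any input, and its mean can be below $H(\N)$.

\begin{proposition}[Limit laws]\label{prop:limit}
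Suppose that $H_+(\N)>-\infty$, and let $h$ be a real number with $h>\liminf_{\alpha\downarrow1}H_\alpha(\N)$. Then there are finite-rank states $\tau_k$ such that $Z_{\tau_k}$ converges in law to an integrable random variable $Z$ with $\E Z\le h$.
\end{proposition}

\begin{proof}
By \eqref{eq:mom}, we can choose $s_k\downarrow0$ and $\tau_k$ such that $Z_k\equiv Z_{\tau_k}$ satisfies $\E\,2^{-s_kZ_k}\ge2^{-s_kh}$. Also by \eqref{eq:mom}, $\sup_k\E\,2^{-uZ_k}<\infty$ for some $u>0$. Pass to a subsequence that converges in law on the compact space $[-\infty,\infty]$, with limit $Z$. The moment bound excludes mass at $-\infty$. For $0<t<u$, it also makes the variables $2^{-tZ_k}$ uniformly integrable. Since $s_k\le t$ for large $k$, Jensen's inequality gives
\[
\infty>\E\,2^{-tZ}=\lim_k\E\,2^{-tZ_k}\ge\limsup_k(\E\,2^{-s_kZ_k})^{t/s_k}\ge2^{-th}.
\]
As $t\downarrow0$, the variable $(1-2^{-tZ})/t$ increases to $Z\ln2$, also where $Z=\infty$. Monotone convergence yields $\E Z\le h$. The negative part of $Z$ is integrable, and hence so is $Z$.
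\end{proof}

\subsection{Comparison with the image of the identity}

\begin{proposition}\label{prop:comp}
Suppose that $\Sigma\equiv\N^c(I)=\sum_bV_bV_b^\dagger$ is bounded. For a state $\tau$, let $Y_\tau$ be the outcome of measuring $-\log\Sigma$ in the state $\N^c(\tau)$. Let $\Lambda$ be an independent variable with $\Pr[\Lambda\le t]=1/(1+2^{-t})$. Then, for all real $t$,
\begin{equation}\label{eq:comp}
\Pr[Z_\tau+\Lambda\le t]\le\Pr[Y_\tau+\Lambda\le t].
\end{equation}
\end{proposition}

\begin{proof}
Put $\lambda=2^t$ and $W=(I+\lambda\Sigma)^{-1}V$. For complex $v,w$ and positive $p,q$, we have $\frac{\lambda qp}{\lambda q+p}|v|^2\le\lambda q|w|^2+p|v-w|^2$. Therefore
\begin{align*}
\E\frac1{1+2^{Z_\tau-t}}
&\le\sum_{b,x,y}\big(\lambda q_x|W_{bxy}|^2+p_y|V_{bxy}-W_{bxy}|^2\big)\\
&\le\Tr\Big[\sigma\,\frac{\lambda\Sigma+\lambda^2\Sigma^2}{(I+\lambda\Sigma)^2}\Big]
=\E\frac1{1+2^{Y_\tau-t}}.
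\end{align*}
These are the two sides of \eqref{eq:comp}.
\end{proof}

When $Z_\tau$ is integrable, the gap in \eqref{eq:comp} integrates over $t$ to $\E Z_\tau-\E Y_\tau$. This recovers Holevo's inequality \cite{Hol}
\begin{equation}\label{eq:holevo}
f(\tau)\ge\E Y_\tau\qquad\text{whenever }H(\tau)<\infty .
\end{equation}

\section{Quantum channel merging}\label{sec:merge}

We use the protocols and the error criterion of \cite{GW}. A source prepares a pure state $\psi_{RA^n}$ and sends $A^n$ through $V^{\otimes n}$. Bob receives $B^n$ and Eve receives $E^n$. They also share a maximally entangled state $\Phi^K$ of finite Schmidt rank $K$. Bob performs a measurement and sends the outcome to Eve, who applies a channel that depends measurably on it. The outcome may be continuous, as is usual for infinite-dimensional systems. Call the resulting channel $\mathcal P$.

The ideal output is $\Theta=V^{\otimes n}\psi\otimes\Phi^L$, where Eve now holds both $B^n$ and $E^n$, and $\Phi^L$ is shared with Bob. We use the same symbol for a vector and its projector. The error on $\psi$ is
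\[
\tfrac12\big\|\mathcal P(V^{\otimes n}\psi\otimes\Phi^K)-\Theta\big\|_1 .
\]
An $(n,M,\eps)$ protocol has $L/K=M$ and error at most $\eps$ on every input. The choice of dilation $V$ does not matter, since Eve can convert between dilations locally.

\begin{definition}[Merging capacity at fixed error]
Let $M^*(n,\eps)$ be the supremum of $M$ over $(n,M,\eps)$ protocols, or zero if there are none. When the limit exists, set
\[
C^\eps(\N)\equiv\lim_{n\to\infty}\tfrac1n\log M^*(n,\eps).
\]
Let $\eps_n(r)$ be the infimum of $\eps$ over $(n,M,\eps)$ protocols with $M\ge2^{nr}$. The rate $r$ is achievable with exponentially small error if $\eps_n(r)<2^{-cn}$ for some $c>0$ and all large $n$.
\end{definition}

\subsection{Unconstrained inputs}

\begin{theorem}\label{thm:main}
Let $\N$ be any channel between separable Hilbert spaces, and let $r$ be real.
\begin{enumerate}
\item If $\alpha>1$ and $r<H_\alpha(\N)$, then for every $n$,
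\[
\eps_n(r)\le9\cdot2^{-n\frac{\alpha-1}{2\alpha}[H_\alpha(\N)-r]}.
\]
\item If $r>H(\N)$, or if $r>H_+(\N)>-\infty$, then $\eps_n(r)\to1$.
\item If $H_+(\N)=-\infty$, then no rate is achievable with exponentially small error.
\end{enumerate}
Moreover, $H_+(\N)=\lim_{\alpha\downarrow1}H_\alpha(\N)\le H(\N)$. Thus $H_+(\N)$ is the supremum of the rates achievable with exponentially small error, and if $H_+(\N)>-\infty$, then
\[
C^\eps(\N)=H_+(\N)\qquad\text{for all }\eps\in(0,1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The capacity formula of \cite{GW} is contained in the following special case, which allows any input dimension.

\begin{corollary}
If $|B|<\infty$, then $C^\eps(\N)=H_+(\N)=H(\N)$ for all $\eps\in(0,1)$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:mom} shows that $H_2(\N)\ge-\log|B|$ and that the variables $Z_\tau$ for finite-rank $\tau$ are uniformly integrable. For $h>H_+(\N)$, the states of Proposition~\ref{prop:limit} therefore satisfy $f(\tau_k)\to\E Z\le h$. So $H(\N)\le H_+(\N)$, and Theorem~\ref{thm:main} gives the rest.
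\end{proof}

\subsection{Energy-constrained inputs}

Let $G\ge0$ be a Gibbs observable on $A$, meaning that $\Tr2^{-\mu G}<\infty$ for all $\mu>0$. We take its lowest eigenvalue to be zero. States of finite energy have finite entropy, and we set
\[
H(\N,G,P)\equiv\inf_{\Tr G\tau\le P}f(\tau),\qquad H(\N,G)\equiv\inf_{P\ge0}H(\N,G,P).
\]
These are the energy-constrained and unconstrained entropies of \cite{GW}. They are defined there under the condition that the output entropy is bounded on each set of bounded energy. We need finite output entropy for one ground state only.

Let $G_n$ be the total energy of $A^n$. The \emph{peak constraint} admits inputs supported on the spectral subspace $\{G_n\le nP\}$. The \emph{mean constraint} admits inputs with $\langle\psi|G_n|\psi\rangle\le nP$. Define $C^\eps_{\rm peak}$ and $C^\eps_{\rm mean}$ as above, with the error condition imposed on admitted inputs only.

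The positive eigenvalue of the matrix
\begin{equation}\label{eq:matrix}
\begin{pmatrix}0&\sqrt{p(1-p)}\\ \sqrt{p(1-p)}&p\end{pmatrix}
\end{equation}
is $T(p)=\frac12\big(p+\sqrt{4p-3p^2}\big)$. The function $T$ is an increasing bijection of $[0,1]$, with inverse
\[
p_\eps=\tfrac12\Big(1+\eps-\sqrt{(1-\eps)(1+3\eps)}\Big).
\]

\begin{theorem}\label{thm:energy}
Suppose that $H(\N(|0\rangle\langle0|))<\infty$ for some ground state $|0\rangle$ of $G$. Then, for all $P>0$ and $\eps\in(0,1)$,
\[
C^\eps_{\rm peak}=H(\N,G,P),\qquad C^\eps_{\rm mean}=H(\N,G,P/p_\eps).
\]
In particular, $C^\eps_{\rm mean}\to H(\N,G)$ as $\eps\to0$, for every $P>0$.
\end{theorem}

The proof is in Appendix~\ref{app:energy}. No assumption on $H_+(\N)$ is needed here.

\section{Examples}\label{sec:ex}

\subsection{A channel whose capacity is below its entropy}

\begin{proposition}
There is a classical channel on countable alphabets with $H(\N)=1$ and $C^\eps(\N)=0$ for all $\eps\in(0,1)$.
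\end{proposition}

\begin{proof}
For $k\ge1$, let $w(0|k)=1-1/k$ and $w(b|k)=2^{-k}/k$ for $1\le b\le2^k$. Set $V|k\rangle=\sum_b\sqrt{w(b|k)}\,|b\rangle_B|k,b\rangle_E$. Then $\Sigma=\sum_{k,b}w(b|k)|k,b\rangle\langle k,b|\le I$. By \eqref{eq:holevo},
\[
f(\tau)\ge\sum_k\langle k|\tau|k\rangle H(w(\cdot|k))\ge1,
\]
with equality for the input $|1\rangle$. So $H(\N)=1$.

Since $\N^c(I)\le I$, the Kadison--Schwarz inequality gives $\Tr\N^c(\tau)^2\le\Tr\tau^2$, that is, $H_2(\N)\ge0$. The input $|k\rangle$ gives $H_\alpha(\N)\le-\frac\alpha{\alpha-1}\log(1-1/k)$, which tends to zero as $k\to\infty$. Hence $H_+(\N)=0$, and Theorem~\ref{thm:main} applies.
\end{proof}

In this example, the entropy produced by a large input $k$ comes from an event of probability $1/k$. At blocklength $n$, the source can take $k\gg n$, and then the event is unlikely to occur at all.

\subsection{Bosonic Gaussian channels}

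For Gaussian channels there is no such gap, and we can also identify the second-order term. Let $\mathsf q_\eps$ denote the $\eps$-quantile of the standard normal distribution.

\begin{theorem}\label{thm:gauss}
Let $\N$ be a bosonic Gaussian channel with finitely many input and output modes, and let $\eps\in(0,1)$. With no constraint on the input, $C^\eps(\N)=H(\N)$.

If $H(\N)>-\infty$, then $\Sigma=\N^c(I)$ is bounded, and $Y_\tau$ has the law of a variable $Y$ that does not depend on $\tau$. This variable has mean $H(\N)$ and finite variance $v(\N)$, and
\begin{equation}\label{eq:second}
\log M^*(n,\eps)=nH(\N)+\sqrt{n\,v(\N)}\;\mathsf q_\eps+O(\log n).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. Let us evaluate \eqref{eq:second} for the three bosonic channels of \cite{GW}. Write $D_z$ for displacement operators, $|z\rangle$ for coherent states, $\theta(N_B)$ for the thermal state of mean photon number $N_B$, and $g(N_B)$ for its entropy.

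For the thermal channel of transmissivity $\eta<1$, we have $E=E_1E_2$, where $E_1$ is the second port of a beam splitter and $E_2$ purifies the noise. Displacing the input by $z$ displaces $E_1$ by $-\sqrt{1-\eta}\,z$ and leaves $E_2$ alone. Integrating $\N^c(|z\rangle\langle z|)$ against $d^2z/\pi$ gives $\Sigma=(1-\eta)^{-1}I_{E_1}\otimes\theta(N_B)_{E_2}$. For the amplifier of gain $\Gamma>1$, replace $1-\eta$ by $\Gamma-1$.

For additive noise of variance $\xi>0$, take $E=L^2(\mathbb C)$ and $(V\psi)(z)=\sqrt{w(z)}D_z\psi$, with $w(z)=e^{-|z|^2/\xi}/(\pi\xi)$. The identity $\|\int u(z)D_z\,d^2z\|_2^2=\pi\int|u|^2d^2z$ shows that $\Sigma$ is multiplication by $\pi w$.

Thus $Y$ is an affine function of a geometric or an exponential variable, and we obtain
\[
\begin{array}{l|c|c}
\text{channel}&H(\N)&v(\N)\\ \hline
\text{thermal}&\log(1-\eta)+g(N_B)&N_B(N_B+1)\log^2(1+1/N_B)\\
\text{amplifier}&\log(\Gamma-1)+g(N_B)&N_B(N_B+1)\log^2(1+1/N_B)\\
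\text{additive noise}&\log(e\xi)&\log^2e
\end{array}
\]
with $v(\N)=0$ when $N_B=0$. The entropies agree with those computed in \cite{GW}.

\section{Conclusion and outlook}\label{sec:concl}

We have shown that the entropy of a channel is its merging capacity for finite-dimensional outputs and for finite-mode Gaussian channels, and that the constrained entropy plays this role in the setting of Theorem~\ref{thm:energy}. For a general channel with unconstrained input, the optimal rate at exponentially small error is $H_+(\N)$, which can be smaller.

One case is not settled. If $H_+(\N)=-\infty<H(\N)$, some rates may be achievable with an error that vanishes slowly, and Theorem~\ref{thm:main} then gives only the upper bound $H(\N)$. We have also treated classical communication as free, and it would be useful to know how much of it is needed under an energy constraint.

\appendix

\section{Proof of the merging capacity theorem}\label{app:main}

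Besides the operator norm $\|W\|$ of $W:A\to B\otimes E$, we use the possibly infinite norm
\[
\|W\|_*^2\equiv\Big\|\sum_bW_bW_b^\dagger\Big\|=\sup_{\|e\|=1}\sum_b\|W_b^\dagger e\|^2 .
\]
It is multiplicative under tensor products and lower semicontinuous in the weak operator topology. It satisfies $\|WX\|_*\le\|W\|_*\|X\|$ for operators $X$ on $A$. We state the one-shot bounds for $n=1$ and then apply them to $V^{\otimes n}$.

\subsection{Converse bound}

\begin{proposition}\label{prop:conv}
Consider a protocol with $L/K=M$, and an input $\psi_{RA}$ with marginal $\tau$ on $A$. Let $F=\langle\Theta|\mathcal P(V\psi\otimes\Phi^K)|\Theta\rangle$. Then the error on $\psi$ is at least $1-F$, and for all real $t$,
\begin{equation}\label{eq:conv}
\sqrt F\le\sqrt{\Pr[Z_\tau\ge t]}+\sqrt{2^t/M}.
\end{equation}
\end{proposition}

\begin{proof}
The first claim follows by using $\Theta$ as a test. The map $X\mapsto V^\dagger\langle\Phi^L|\mathcal P(X\otimes\Phi^K)|\Phi^L\rangle V$ is completely positive and does not increase the trace. Let $C_j:B\otimes E\to A$ be Kraus operators for it. Then $F=\sum_j|\Tr C_jV\tau|^2$. Hence $\sqrt F=|\Tr W^\dagger V\tau|$, where $W^\dagger=\sum_jc_jC_j$ for some unit vector $(c_j)$. For any extra system $R'$ and unit vectors $\phi_{R'BE}$ and $\chi_{R'A}$, the Cauchy--Schwarz inequality gives
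\begin{equation}\label{eq:dom}
|\langle\chi|W^\dagger|\phi\rangle|^2\le\langle V\chi\otimes\Phi^L|\mathcal P(\phi\otimes\Phi^K)|V\chi\otimes\Phi^L\rangle .
\end{equation}
In particular, $\|W\|\le1$.

Next we show that $\|W\|_*^2\le1/M$. Take unit vectors $e\in E$ and $u\in\mathbb C^d$, and orthonormal families $b'_1,\dots,b'_d\in B$ and $a'_1,\dots,a'_d\in A$. Put
\[
\phi=\sum_iu_i|i\rangle|b'_i\rangle|e\rangle,\qquad\chi=d^{-1/2}\sum_i|i\rangle|a'_i\rangle,
\]
and place $R'$ on Bob's side. The state $\Phi^K$ is at most $K$ times a separable state. The same is then true of $\phi\otimes\Phi^K$ and of its image under $\mathcal P$. The vector $V\chi\otimes\Phi^L$ is maximally entangled of rank $dL$, so its overlap with a separable state is at most $1/(dL)$. Thus the right side of \eqref{eq:dom} is at most $1/(dM)$. Maximizing over $u$ gives $\sum_i|\langle a'_i|W^\dagger|b'_i,e\rangle|^2\le1/M$. Now choose the two families to be singular vectors of the map $b\mapsto W^\dagger(b\otimes e)$, restricted to a finite-dimensional subspace. Letting the subspace grow, we get $\sum_b\|W_b^\dagger e\|^2\le1/M$.

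Finally, split the sum $\Tr W^\dagger V\tau=\sum_{b,x,y}p_y\overline{W_{bxy}}V_{bxy}$ according to whether $p_y/q_x\ge2^t$. Since $\sum p_y|W_{bxy}|^2\le1$, the terms where this holds contribute at most $\sqrt{\Pr[Z_\tau\ge t]}$. The others contribute at most
\[
\Big(\sum q_x|W_{bxy}|^2\Big)^{1/2}\Big(\sum_{p_y/q_x<2^t}\frac{p_y}{q_x}\,p_y|V_{bxy}|^2\Big)^{1/2}\le\|W\|_*\,2^{t/2}.
\]
\end{proof}

The proof uses only the preservation of separability, so it also covers two-way classical communication.

\subsection{Achievability bound}

The first proposition is the lifting argument of \cite{HM}, with the row and column bounds kept separate.

\begin{proposition}\label{prop:lift}
Let $(g_j)$ be countably many independent standard complex Gaussian variables on a probability space $\Omega$. Let $(x_j)$ be operators between two separable Hilbert spaces, with $\sum_jx_j^\dagger x_j\le a^2I$ and $\sum_jx_jx_j^\dagger\le b^2I$, where $a,b>0$. Then there is a measurable operator-valued function $X$ on $\Omega$ such that $\|X\|\le\sqrt{a^2+b^2}$ almost surely and $\E[\bar g_jX]=x_j$ for all $j$.
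\end{proposition}

\begin{proof}
Put $\gamma=\sqrt{a^2+b^2}$. First take a finite family of matrices, and let $S=\sum_jg_jx_j$. Wick's formula gives
\[
\E(S^\dagger S)^2=\Big(\sum_jx_j^\dagger x_j\Big)^2+\sum_ix_i^\dagger\Big(\sum_jx_jx_j^\dagger\Big)x_i\le a^2\gamma^2I,
\]
and likewise $\E(SS^\dagger)^2\le b^2\gamma^2I$. Let $X_1$ be $S$ with its singular values capped at $\gamma/2$, and put $S'=S-X_1$. Because $(u-\gamma/2)_+\le u^2/(2\gamma)$, we have $\E S'^\dagger S'\le(a/2)^2I$ and $\E S'S'^\dagger\le(b/2)^2I$.

By Bessel's inequality, the remainders $x'_j=x_j-\E[\bar g_jX_1]=\E[\bar g_jS']$ satisfy the hypothesis with $a/2$ and $b/2$. Repeating the step produces $X_1,X_2,\dots$ with $\|X_k\|\le2^{-k}\gamma$ and with remainders tending to zero. Then $X=\sum_kX_k$ has the required properties.

In general, apply this to the first $m$ operators, compressed by finite-rank projections that increase to the identities. The resulting functions lie in the ball of radius $\gamma$ in the dual of the space of integrable trace-class-valued functions on $\Omega$. This ball is weak* compact, and each matrix entry of $\E[\bar g_jX]$ is weak* continuous in $X$. Any cluster point therefore works.
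\end{proof}

\begin{proposition}\label{prop:ach}
Let $K,L\ge1$ be integers and $M=L/K$. Let $W:A\to B\otimes E$ and $\gamma>0$ satisfy $\|W\|^2+M\|W\|_*^2\le\gamma^2$. Then there is a protocol whose output, on every input $\psi$, is at least $|\zeta\rangle\langle\zeta|$, where
\[
\zeta=\gamma^{-1}\,VW^\dagger V\psi\otimes\Phi^L .
\]
\end{proposition}

\begin{proof}
We may assume $W\neq0$. Index the Gaussian variables by $j=(l,k,b)$, with $1\le l\le L$ and $1\le k\le K$. Define operators from $A\otimes\mathbb C^L$ to $E\otimes\mathbb C^K$ by
\[
x_j=K^{-1/2}\,W_b\otimes|k\rangle\langle l|,\qquad y_j=K^{-1/2}\,V_b\otimes|k\rangle\langle l| .
\]
They satisfy
\[
\sum_jx_j^\dagger x_j=W^\dagger W\otimes I,\quad
\sum_jx_jx_j^\dagger=M\sum_bW_bW_b^\dagger\otimes I,\quad
\sum_jx_j^\dagger y_j=W^\dagger V\otimes I .
\]
Proposition~\ref{prop:lift} gives $X$ with $\|X\|\le\gamma$ and $\E[g_jX^\dagger]=x_j^\dagger$.

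Bob applies the isometry $|b,k\rangle\mapsto L^{-1/2}\sum_lg_{lkb}|l\rangle$, which maps $B$ and his half of $\Phi^K$ into $L^2(\Omega)\otimes\mathbb C^L$. He measures the point of $\Omega$ and sends it to Eve. As a function of this point, the unnormalized joint state is
\[
\phi=\sum_jg_j\,y_j(\psi\otimes\Phi^L),
\]
where the series converges in $L^2$ and $y_j$ acts on $A$ and on Eve's half of $\Phi^L$. Eve applies the Kraus operator $\gamma^{-1}VX^\dagger$, which is a contraction, and prepares a fixed state if it fails.

The output is at least the expectation of the projector of the vector $\gamma^{-1}VX^\dagger\phi$. By Jensen's inequality, this is at least the projector of the mean of that vector. The mean is $\gamma^{-1}V\sum_jx_j^\dagger y_j(\psi\otimes\Phi^L)=\zeta$.
\end{proof}

We will use the following consequence. Let $\Pi$ be a projection on $A$, and suppose that $\|W-V\Pi\|\le\delta$ and $M\|W\|_*^2\le\delta^2$. Take $\gamma=1+2\delta$. Then $\zeta$ is within $3\delta$ of the vector $\Theta_\Pi=V\Pi\psi\otimes\Phi^L$, and both have norm at most one. The error is at most $\Tr(\Theta-\zeta)_+\le\Tr(\Theta-\Theta_\Pi)_++6\delta$. The operator $\Theta-\Theta_\Pi$ has the form \eqref{eq:matrix} with $p=\|(I-\Pi)\psi\|^2$. Therefore
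\begin{equation}\label{eq:err}
\text{error on }\psi\;\le\;T\big(\|(I-\Pi)\psi\|^2\big)+6\delta .
\end{equation}
It remains to construct $W$.

\begin{proposition}\label{prop:split}
Let $U:A\to B\otimes E$ be bounded, let $\mathcal T(\rho)=\Tr_BU\rho U^\dagger$, and let $\alpha=1+s>1$. Suppose that $\Tr\mathcal T(\rho)^\alpha\le\lambda\Tr\rho^\alpha$ for all finite-rank $\rho\ge0$. Then for every $n$ and every real $t$ there is an operator $W$ with
\[
\|W\|_*^2\le2^{-t},\qquad\|U^{\otimes n}-W\|^2\le2^{st}\lambda^n .
\]
\end{proposition}

\begin{proof}
First let all spaces be finite-dimensional, and fix $\lambda'>\lambda$. On positive definite operators, the function
\[
\rho\mapsto\Tr\mathcal T(\rho)^\alpha-\lambda'\Tr\rho^\alpha+\ln\det\rho
\]
tends to $-\infty$ at the boundary and at infinity. Let $\rho$ be a maximizer and put $\sigma=\mathcal T(\rho)$. The gradient $\alpha\mathcal T^\dagger(\sigma^s)-\alpha\lambda'\rho^s+\rho^{-1}$ vanishes there, so $\mathcal T^\dagger(\sigma^s)\le\lambda'\rho^s$. The range of $U$ lies in $B\otimes\operatorname{supp}\sigma$, and we take powers of $\sigma$ on its support.

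The function
\[
F(z)=2^{tz/2}\big(\sigma^{z/2}U\rho^{-z/2}\big)^{\otimes n}
\]
is analytic and bounded on the strip $-1\le\operatorname{Re}z\le s$, and $F(0)=U^{\otimes n}$. On the two edges,
\begin{align*}
\|F(z)\|_*^2&=2^{-t}\|\sigma^{-1/2}\mathcal T(\rho)\sigma^{-1/2}\|^n\le2^{-t}&&(\operatorname{Re}z=-1),\\
\|F(z)\|^2&=2^{st}\|\rho^{-s/2}\mathcal T^\dagger(\sigma^s)\rho^{-s/2}\|^n\le2^{st}\lambda'^n&&(\operatorname{Re}z=s).
\end{align*}
The value $F(0)$ is the integral of $F$ over the boundary against harmonic measure, which is a probability measure. Let $W$ be the contribution of the left edge. The triangle inequality gives both bounds, with $\lambda'$ in place of $\lambda$.

In general, let $U_m=(\Pi^B_m\otimes\Pi^E_m)U\Pi^A_m$, where the projections have finite rank and increase to the identities. For $\rho\ge0$ supported on the range of $\Pi_m^A$, we have $\Tr_BU_m\rho U_m^\dagger\le\Pi^E_m\mathcal T(\rho)\Pi^E_m$. So $U_m$ satisfies the hypothesis. The first part, with $\lambda'=\lambda+1/m$, gives a bounded sequence $W_m$. Since $U_m^{\otimes n}\to U^{\otimes n}$ strongly and both norms are weakly lower semicontinuous, any weak cluster point of $W_m$ works.
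\end{proof}

\subsection{The capacity is the limiting R\'enyi entropy}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} Put $s=\alpha-1$ and $c=\frac s\alpha[H_\alpha(\N)-r]$. Proposition~\ref{prop:split}, with $U=V$, $\lambda=2^{-sH_\alpha(\N)}$ and $t=n(r+c)$, gives
\[
\|V^{\otimes n}-W\|^2\le2^{-nc},\qquad\|W\|_*^2\le2^{-n(r+c)}.
\]
Choose a rational $M\in[2^{nr},2^{nr+1}]$. Then \eqref{eq:err} applies with $\Pi=I$ and $\delta=\sqrt2\cdot2^{-nc/2}$, and $6\sqrt2<9$.

\emph{Part 2.} If $r>H(\N)$, choose $\tau$ and $r'$ with $f(\tau)<r'<r$. Apply \eqref{eq:conv} to $\tau^{\otimes n}$ with $t=nr'$. Every $(n,M,\eps)$ protocol with $M\ge2^{nr}$ then obeys
\begin{equation}\label{eq:lln}
\sqrt{1-\eps}\le\sqrt{\Pr[S_n\ge nr']}+2^{-n(r-r')/2},
\end{equation}
where $S_n$ is a sum of $n$ independent copies of $Z_\tau$. The right side tends to zero by the law of large numbers.

Now suppose that $H_+(\N)>-\infty$ and $r>\liminf_{\alpha\downarrow1}H_\alpha(\N)$. Choose $h<r'<r$ with $h$ above this lower limit, and take $\tau_k$ and $Z$ from Proposition~\ref{prop:limit}. Fix $n$ and the protocol, apply \eqref{eq:conv} to $\tau_k^{\otimes n}$, and let $k\to\infty$. The sums converge in law and $[nr',\infty)$ is closed. So \eqref{eq:lln} holds with $S_n$ a sum of independent copies of $Z$, and again $\eps_n(r)\to1$.

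This covers every $r>H_+(\N)$. Comparison with Part 1 also shows that $H_+(\N)\le H(\N)$ and that $H_+(\N)\le\liminf_{\alpha\downarrow1}H_\alpha(\N)$. The latter gives the limit formula, which is trivial when $H_+(\N)=-\infty$.

\emph{Part 3.} Suppose that $\eps_n(r)<2^{-cn}$ for all large $n$. Fix a state $\tau_0$ and a number $z_0\ge0$ with $\Pr[Z_{\tau_0}\le z_0]\ge2^{-c/2}$. For an arbitrary state $\tau$, let $S$ be the variable attached to $\tau\otimes\tau_0^{\otimes(n-1)}$. With $t=n(r-2c)$, inequality \eqref{eq:conv} implies
\[
1-2^{-cn}\le1-\tfrac12\Pr[S<t]+2^{-cn}.
\]
Thus $\Pr[S<t]\le4\cdot2^{-cn}$. Put $a=|r|+2c+z_0$. Independence gives $\Pr[S<t]\ge2^{-cn/2}\Pr[Z_\tau<-an]$. Hence
\[
\Pr[Z_\tau<-an]\le4\cdot2^{-cn/2}
\]
for all large $n$, uniformly in $\tau$. It follows that $\sup_\tau\E\,2^{-sZ_\tau}<\infty$ for $0<s<c/(2a)$. By \eqref{eq:mom}, $H_{1+s}(\N)>-\infty$.
\end{proof}

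\section{Proof of the energy-constrained capacity theorem}\label{app:energy}

Write $h(P)=H(\N,G,P)$. The function $f$ is convex on states of finite entropy, because a channel cannot increase the Holevo information of an ensemble. For $\mu>0$ and $\tau$ of finite energy, put
\[
\Delta_\mu(\tau)\equiv\mu\Tr G\tau-H(\tau)=D\Big(\tau\,\Big\|\,\frac{2^{-\mu G}}{\Tr2^{-\mu G}}\Big)-\log\Tr2^{-\mu G}.
\]
This function is lower semicontinuous and bounded below. Its lower bound and the assumption on the ground state show that $h$ is finite. Thus $h$ is convex and non-increasing on $[0,\infty)$, and continuous on $(0,\infty)$.

\subsection{Converse bound}

Consider protocols with $M\ge2^{nr}$, and a finite-energy state $\tau$ with $f(\tau)<r$. Let $\psi_1$ purify $\tau^{\otimes n}$. By \eqref{eq:conv} and the law of large numbers, the fidelity $F$ on $\psi_1$ tends to zero, uniformly over the protocols.

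If $\Tr G\tau<P$, then the weight of $\psi_1$ in $\{G_n\le nP\}$ tends to one. Its normalized projection obeys the peak constraint and has error tending to one. By continuity of $h$, the asymptotic rate under the peak constraint is at most $h(P)$.

For the mean constraint, let $p_\eps<p<1$ and suppose that $\Tr G\tau\le P/p$. Let $\psi_0$ be the product of $|0\rangle^{\otimes n}$ with a vector of $R$ orthogonal to the support of $(\psi_1)_R$. Then $\sqrt{1-p}\,\psi_0+\sqrt p\,\psi_1$ is an admitted input. Let $\omega$ be the output on this input, and let $\Theta_0,\Theta_1$ be the ideal outputs for $\psi_0,\psi_1$. The protocol does not act on $R$, so
\[
\langle\Theta_0|\omega|\Theta_0\rangle\le1-p,\qquad\langle\Theta_1|\omega|\Theta_1\rangle=pF\to0 .
\]
By positivity, $\langle\Theta_0|\omega|\Theta_1\rangle\to0$ as well. The compression of $\Theta-\omega$ to the span of $\Theta_0$ and $\Theta_1$ is therefore at least the matrix \eqref{eq:matrix}, up to $o(1)$. The error is at least $T(p)-o(1)$, which exceeds $\eps$ for large $n$. So the asymptotic rate is at most $h(P/p)$. Now let $p\downarrow p_\eps$.

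\subsection{Achievability bound}

For $\mu>0$ and $\alpha\ge1$, with $H_1=H$, define
\[
h_\alpha(\mu)\equiv\inf_{\Tr G\tau<\infty}\big[H_\alpha(\N^c(\tau))+\Delta_\mu(\tau)\big].
\]
We claim that $h_\alpha(\mu)\to h_1(\mu)$ as $\alpha\downarrow1$. By monotonicity in $\alpha$, there is a limit $c\le h_1(\mu)<\infty$. Take $\alpha_k\downarrow1$ and states $\tau_k$ with $H_{\alpha_k}(\N^c(\tau_k))+\Delta_\mu(\tau_k)\le c+1/k$. Their energies are bounded, because R\'enyi entropies of states are non-negative and $\Delta_\mu(\tau)=\frac\mu2\Tr G\tau+\Delta_{\mu/2}(\tau)$. Sets of bounded energy are compact in trace norm \cite{HolBook}, so a subsequence converges to a finite-energy state $\tau$.

For fixed $\beta>1$, the function $H_\beta$ is continuous, and $H_\beta\le H_{\alpha_k}$ for large $k$. Hence $H_\beta(\N^c(\tau))+\Delta_\mu(\tau)\le c$. Letting $\beta\downarrow1$ gives $h_1(\mu)\le c$, as claimed.

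Fix $P'>0$ and $r<r'<h(P')$. Let $-\mu_0\le0$ be a subgradient of $h$ at $P'$. For $\mu>\mu_0$,
\[
h_1(\mu)-\mu P'\ge h(P')-(\mu-\mu_0)P'.
\]
We can therefore choose $\mu>0$, and then $\alpha=1+s>1$, such that $c'\equiv h_\alpha(\mu)-\mu P'-r'>0$.

Put $\kappa=\mu s/\alpha$ and $U=V2^{-\kappa G/2}$. We check the hypothesis of Proposition~\ref{prop:split} with $\lambda=2^{-sh_\alpha(\mu)}$. By continuity and scaling, we may assume that $\rho$ is supported on a finite-dimensional spectral subspace of $G$ and that $\tau=2^{-\kappa G/2}\rho\,2^{-\kappa G/2}$ has trace one. Then $\frac1s\log\Tr\rho^\alpha$ is the sandwiched R\'enyi divergence of order $\alpha$ of $\tau$ from $2^{-\mu G}$. For $\alpha>1$ this is at least the relative entropy \cite{MDSFT}, which here equals $\Delta_\mu(\tau)$. Consequently
\[
\frac{\Tr\mathcal T(\rho)^\alpha}{\Tr\rho^\alpha}\le2^{-s[H_\alpha(\N^c(\tau))+\Delta_\mu(\tau)]}\le\lambda .
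\]

Take $W$ from Proposition~\ref{prop:split} with $t=n(r'+\kappa P')$. Let $\Pi$ project onto $\{G_n\le nP'\}$ and put $X=2^{\kappa G_n/2}\Pi$. Then $U^{\otimes n}X=V^{\otimes n}\Pi$ and $\|X\|^2\le2^{n\kappa P'}$. Since $(1+s)\kappa=s\mu$, we obtain
\[
\|WX\|_*^2\le2^{-nr'},\qquad\|V^{\otimes n}\Pi-WX\|^2\le2^{-nsc'}.
\]
So \eqref{eq:err} holds at rate $r$, with $WX$ in place of $W$ and with $\delta\to0$.

For the peak constraint, take $P'=P$. The error on admitted inputs then tends to zero. For the mean constraint, take $P'=P/p$ with $0<p<p_\eps$. Markov's inequality gives $\|(I-\Pi)\psi\|^2\le p$, so the error is at most $T(p)+o(1)$, which is below $\eps$ for large $n$. Letting $p\uparrow p_\eps$ completes the proof of Theorem~\ref{thm:energy}. \qed

\section{Proof of the expansion for Gaussian channels}\label{app:gauss}

Let $\N$ have $m$ input modes. It can be dilated by a Gaussian unitary with finitely many ancillary modes in the vacuum \cite{CEGH}. For this dilation, $\N^c$ is Gaussian and
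\begin{equation}\label{eq:cov}
VD_z=(D'_z\otimes U_z)V\qquad(z\in\mathbb C^m).
\end{equation}
Here $D'_z$ is a displacement of $B$, and $U_z$ displaces $E$ by $Jz$ for a real-linear map $J$. Let $\sigma_0$ be the image of the vacuum under $\N^c$.

Suppose that $Jz=0$ for some $z\ne0$. Gaussian mixtures of the coherent states $|uz\rangle$, $u\in\mathbb R$, have arbitrarily large finite entropy, and $\N^c$ maps all of them to $\sigma_0$. So $H(\N)=-\infty$, and $C^\eps(\N)=-\infty$ by Theorem~\ref{thm:main}. From now on, let $J$ be injective.

\subsection{The law of $Y$}

As a quadratic form, $\Sigma=\int U_z\sigma_0U_z^\dagger\,d^{2m}z/\pi^m$. The integral over a ball equals $X^\dagger X$, where $(Xe)(z)=\sigma_0^{1/2}U_z^\dagger e$. The operator $XX^\dagger$ has the kernel $\sigma_0^{1/2}U_z^\dagger U_{z'}\sigma_0^{1/2}$. With $w=z'-z$, the norm of this kernel is at most $(\Tr\sigma_0U_w\sigma_0U_w^\dagger)^{1/2}$. This is a decaying Gaussian function of $w$, because $J$ is injective. Schur's test bounds $\|XX^\dagger\|$ independently of the ball, so $\Sigma$ is bounded.

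The integral also shows that $\Sigma$ commutes with every $U_z$. By \eqref{eq:cov}, the operator $V^\dagger u(\Sigma)V$ commutes with every $D_z$ for each bounded Borel function $u$. The displacements act irreducibly, so
\begin{equation}\label{eq:scalar}
V^\dagger u(\Sigma)V=\E[u(2^{-Y})]\,I,
\end{equation}
where $Y$ is the outcome of measuring $-\log\Sigma$ in $\sigma_0$. Thus every $Y_\tau$ has the law of $Y$. This variable is bounded below. Since $\sigma_0\le\Sigma$, operator monotonicity gives $\E\,2^{Y/2}\le\Tr\sigma_0^{1/2}$, which is finite for a Gaussian state. Hence all moments of $Y$ are finite.

\subsection{Thermal inputs}

Let $\theta_N=\theta(N)^{\otimes m}$ and $\sigma_N=\N^c(\theta_N)$, with $N\ge1$. We show that $f(\theta_N)\to\E Y$.

Because $\theta_N$ is faithful, the support of $\sigma_N$ contains that of every output of $\N^c$. On this support, $-\log\sigma_N$ agrees with a quadratic polynomial in the canonical operators. For a Gaussian state $\rho$, the function
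\[
z\mapsto-\Tr[\N^c(D_z\rho D_z^\dagger)\log\sigma_N]
\]
is therefore a polynomial of degree at most two, and its quadratic part $Q(z)$ does not depend on $\rho$. For $\rho=\theta_N$, data processing bounds this function by
\[
H(\sigma_N)+D(D_z\theta_ND_z^\dagger\|\theta_N)=H(\sigma_N)+|z|^2\log(1+1/N).
\]
So $Q(z)\le|z|^2\log(1+1/N)$.

Now take $\rho$ to be the vacuum, and average over the centered Gaussian distribution of $z$ that produces $\theta_N$. It has $\E|z|^2=mN$, and the linear part averages to zero. This gives
\[
H(\sigma_N)\le-\Tr[\sigma_0\log\sigma_N]+mN\log(1+1/N).
\]
Since $H(\theta_N)=m\log(N+1)+mN\log(1+1/N)$, it follows that
\[
f(\theta_N)\le-\Tr[\sigma_0\log\Sigma_N],\qquad\Sigma_N\equiv\N^c\big((N+1)^m\theta_N\big).
\]
The operators $(N+1)^m\theta_N$ increase strongly to $I$, so $\Sigma_N$ increases strongly to $\Sigma$. The right side is finite at $N=1$. By the formula $-\ln x=\int_0^\infty[(x+u)^{-1}-(1+u)^{-1}]\,du$ and monotone convergence of the resolvents, it decreases to $\E Y$. Together with \eqref{eq:holevo}, this proves
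\[
H(\N)=\E Y=\lim_{N\to\infty}f(\theta_N).
\]

For $\tau=\theta_N$, the gap in \eqref{eq:comp} is non-negative and has integral $f(\theta_N)-\E Y\to0$. Hence $Z_{\theta_N}+\Lambda$ converges in law to $Y+\Lambda$. The characteristic function of the logistic variable $\Lambda$ has no zeros, so $Z_{\theta_N}$ converges in law to $Y$.

\subsection{Bounds at finite blocklength}

Let $S_n$ be a sum of $n$ independent copies of $Y$. Apply \eqref{eq:conv} to $\theta_N^{\otimes n}$ and let $N\to\infty$. For every real $t$, every $(n,M,\eps)$ protocol satisfies
\begin{equation}\label{eq:gc}
\sqrt{1-\eps}\le\sqrt{\Pr[S_n\ge t]}+\sqrt{2^t/M}.
\end{equation}

For achievability, let $\Pi_t$ be the spectral projection $\{\Sigma^{\otimes n}\le2^{-t}\}$ on $E^n$, and put $W=\Pi_tV^{\otimes n}$. Then $\|W\|_*^2\le2^{-t}$. By \eqref{eq:scalar} for $\N^{\otimes n}$, we have $W^\dagger W=W^\dagger V^{\otimes n}=cI$, where $c=\Pr[S_n\ge t]$. For any rational $M>0$, Proposition~\ref{prop:ach} gives a protocol whose output is at least $c^2/(c+M2^{-t})$ times the ideal output, on every input. Its error is at most
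\begin{equation}\label{eq:ga}
1-\frac{c^2}{c+M2^{-t}}\le\Pr[S_n<t]+M2^{-t}.
\end{equation}

Take $t=\log M-\log n$ in \eqref{eq:gc} and $t=\log M+\log n$ in \eqref{eq:ga}. If $v(\N)>0$, the Berry--Esseen theorem turns these bounds into the two halves of \eqref{eq:second}. If $v(\N)=0$, then $S_n=nH(\N)$. Taking $t=nH(\N)$ in \eqref{eq:ga} and $t\downarrow nH(\N)$ in \eqref{eq:gc} gives
\[
\log\eps\le\log M^*(n,\eps)-nH(\N)\le\log\frac1{1-\eps}.
\]
This completes the proof of Theorem~\ref{thm:gauss}. \qed

\end{document}
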